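# Sharp local acceleration of a reshuffled block proximal iteratively reweighted algorithm on Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extrapolation can accelerate the block proximal iteratively reweighted algorithm for sparse least squares. Blocks are single coordinates, the stepsize is a constant in $(0,2]$, and the extrapolation is linear, time-invariant and common to all coordinates. The rates are local, at a strictly complementary critical point with normalized Gaussian active columns and negligible penalty curvature. The dimension tends to infinity first, and the active condition number $\kappa$ is large. If the coordinates are reshuffled in every sweep, the best one-step extrapolation needs $\Theta(\kappa^{3/5})$ sweeps per digit of mean-square accuracy. The best extrapolation with arbitrary finite memory needs $\Theta(\kappa^{1/2}\log^{2/3}\kappa)$ sweeps. Explicit rules attain both orders. In a fixed cyclic order, every such extrapolation needs $\Omega(\kappa^{3/4})$ sweeps.

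**Keywords:** Block coordinate update; Extrapolation; Random reshuffling; Free probability

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^q}\ f(x)+\lambda\sum_{i=1}^q h(|x_i|),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad A\in\mathbb R^{n\times q}.\tag{1.1}$$

We consider a sequence of instances with $n\to\infty$. Each has a critical point $x^*$ with support $S$ of size $d$.

**Assumption 1.**

1. $h$ is concave, nondecreasing and $C^1$ on $[0,\infty)$, and is $C^2$ near $|x_i^*|$ for $i\in S$.
2. $|\partial_jf(x^*)|<\lambda h'(0)$ for $j\notin S$.
3. The columns of $A_S$ are independent and uniform on the unit sphere, and $d/n\to\gamma\in[1/2,1)$.

The Hessian on the support is $Q-N$, where $Q=A_S^TA_S$ and $N=-\lambda\,\mathrm{diag}(h''(|x_i^*|))_{i\in S}$. We call $x^*$ *flat* if $\|N\|\to0$. The least eigenvalue and the condition number of $Q$ tend to

$$\mu=(1-\sqrt\gamma)^2,\qquad \kappa=(1+\sqrt\gamma)^2/\mu .$$

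For example, let $A$ have normalized Gaussian columns and let $b=Ax^\natural+e$, where $x^\natural$ has nonrandom support $S$.

- For the SCAD and MCP penalties, suppose that the nonzero entries of $x^\natural$ lie beyond the last knot and that $e$ is small. Then the least squares fit on $S$ satisfies Assumption 1 with $N=0$.
- For the log penalty and the smoothed $\ell_p$ penalty, with $\lambda$ and $e$ small, the implicit function theorem gives a stationary point on $S$ with $\|N\|=O(\lambda)$. Condition 2 holds once the smoothing parameter is small, because $h'(0)$ is then large.

Proximal reweighting for (1.1) was studied by Lu et al. [2], and with extrapolation by Yu and Pong [3]. Building on Xu and Yin [4], Zhang and Yang [1] proposed the BPIREe algorithm. It extrapolates one block from that block's own history and then updates it, visiting the blocks cyclically or in shuffled order. Their Kurdyka–Łojasiewicz rates show no gain from extrapolation and do not distinguish the two orders. Their experiments, mostly on normalized Gaussian matrices, show a clear gain. This leaves two questions: how large can the gain be, and does the order matter?

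The accelerated coordinate methods of [5, 6] sample with replacement and move every coordinate, at least implicitly, at every step. Young's theory [7] accelerates a cyclic sweep, but requires a consistently ordered matrix. Without extrapolation, cyclic and random orders have been compared in the worst case and on special families [8, 9]; see also [10]. Sun and Ye [8] stress that worst-case bounds do not explain the behaviour on random data. Closest in technique are [11, 12], which apply free probability to shuffled stochastic gradient methods.

We answer both questions at flat critical points as $\gamma\uparrow1$, for single-coordinate blocks, a constant stepsize $\alpha\in(0,2]$ and time-invariant extrapolation. Let $\varrho$ be the large-dimensional mean-square convergence factor per sweep, defined in (3.3).

| Order | Extrapolation | Size of $1/(1-\varrho)$ |
|---|---|---|
| reshuffled | one step, $\alpha\le1$, coefficient in $[0,1]$ | $\Omega(\kappa)$ |
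| cyclic | any finite memory | $\Omega(\kappa^{3/4})$ |
| reshuffled | one step, best parameters | $\Theta(\kappa^{3/5})$ |
| reshuffled | any finite memory, best parameters | $\Theta(\kappa^{1/2}\log^{2/3}\kappa)$ |

Thus BPIREe itself, reshuffled and run with a coefficient slightly above one, is polynomially faster than every cyclic method of this kind. The upper bounds also hold for all iterations at large finite $n$. They tolerate small data-dependent curvature and give local convergence of the nonlinear algorithm. The lower bounds take $n\to\infty$ first and concern only this class of methods.

Several ideas come from elsewhere. Combining momenta on several time scales appears in [13], and Volterra equations for high-dimensional dynamics appear in [14]. Triangular parts of free operators are studied in [20], and square-summability tests for resolvents in [15]. Bounding stability margins by function theory is classical in control [16].

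Section 2 describes the limit of the random matrices. Section 3 gives the algorithm and the upper bounds. Sections 4 and 5 prove the lower bounds for the two orders, and Section 6 concludes.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. $\mathbb E$ is the expectation over the orders, given the data. Limits in $n$ are in probability, and a matrix $o(1)$ refers to the operator norm. The mean over the circle $|z|=\rho$ is written $\oint_\rho$.

## 2. Preliminaries

Let $\sigma$ be the Marchenko–Pastur law, with density

$$\frac{\sqrt{(y-\mu)((1+\sqrt\gamma)^2-y)}}{2\pi\gamma y}.$$

This density is at most $y^{-1/2}$, and is at least $cy^{-1/2}$ on $[2\mu,1]$. The orthonormal polynomials of $\sigma$ satisfy

$$P_0=1,\qquad \sqrt\gamma P_1=y-1,\qquad \sqrt\gamma(P_{j+1}+P_{j-1})=(y-1-\gamma)P_j\quad(j\ge1).\tag{2.1}$$

Let $\mathcal K=\bigoplus_{j\ge0}L^2([0,1]^{j+1})$, and call the $j$th summand *level $j$*. Let $\Omega$ be the constant $1$ on level $0$. For a bounded kernel $T$ on $[0,1]^2$, define

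$$\begin{aligned}
(\mathcal C_T\psi)(t,s,\dots)&=T(t,s)\,\psi(s,\dots),\\
(\mathcal A_T\psi)(t,\dots)&=\textstyle\int T(t,u)\,\psi(u,t,\dots)\,du,\\
(\mathcal M_T\psi)(t,s,\dots)&=\textstyle\int T(t,u)\,\psi(u,s,\dots)\,du.
\end{aligned}$$

These operators respectively raise, lower and preserve the level. The last two vanish on level $0$. Put

$$\mathcal Q_T=\sqrt\gamma(\mathcal C_T+\mathcal A_T)+\gamma\mathcal M_T,\qquad \mathbf L=\mathcal Q_{1_{t>s}},\qquad \mathbf Q=1+\mathcal Q_1=1+\mathbf L+\mathbf L^*.$$

Step functions on $[0,1]$ act by multiplication in the first variable.

The operator $\mathcal C_1$ is an isometry with adjoint $\mathcal A_1$, and $\mathcal M_1=\mathcal C_1\mathcal A_1$. Hence (2.1) gives $P_j(\mathbf Q)\psi=1^{\otimes j}\otimes\psi$ whenever $\mathcal A_1\psi=0$.

A *reduced word* is a product $w=f_1P_{j_1}(\mathbf Q)f_2\cdots P_{j_{l-1}}(\mathbf Q)f_l$, where $l\ge1$, each $j_a\ge1$, and each $f_a$ is a step function of mean zero. For such a word,

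$$w\Omega=f_1\otimes1^{\otimes(j_1-1)}\otimes f_2\otimes\cdots\otimes f_l,\qquad P_i(\mathbf Q)\,w\,P_j(\mathbf Q)\Omega=1^{\otimes i}\otimes w\Omega\otimes1^{\otimes j}.\tag{2.2}$$

So $\Omega$ is cyclic. With respect to $\tau=\langle\,\cdot\,\Omega,\Omega\rangle$, the operator $\mathbf Q$ has law $\sigma$ and is free from the step functions. The $C^*$-algebra they generate is therefore their reduced free product, on which $\tau$ is a faithful trace.

Let $\mathcal K_0$ be the closed span of the vectors $P_j(\mathbf Q)\Omega=1^{\otimes(j+1)}$. Let $\Pi$ be the projection onto the space $\mathcal W$ of functions that have mean zero in the first variable and also in the last variable. By (2.2),

$$1^{\otimes i}\otimes\psi\otimes1^{\otimes j}\longmapsto P_i(y)P_j(y')\,\psi\qquad(\psi\in\mathcal W)\tag{2.3}$$

defines a unitary map from $\mathcal K_0^\perp$ onto $L^2(\sigma\times\sigma;\mathcal W)$. It turns left and right multiplication by $\mathbf Q$ into multiplication by $y$ and $y'$.

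**Lemma 2.1.** *Let $g\in\mathbb C$, and let bounded kernels $K,T$ satisfy*

$$K+\gamma g\,TK=T=K+\gamma g\,KT,\qquad \gamma g\,(KT)(t,t)\equiv\Sigma,$$

*where products are compositions of kernels. If $\Psi=\sum_{j\ge0}(-g\sqrt\gamma\,\mathcal C_K)^j\Omega$ converges, then $(1+g\Sigma+g\mathcal Q_T)\Psi=\Omega$.*

*Proof.* We have $\mathcal M_T\mathcal C_K=\mathcal C_{TK}$ and $\mathcal A_K\mathcal M_T=\mathcal A_{KT}$, while $\mathcal A_K\mathcal C_T$ is multiplication by $(KT)(t,t)$. Therefore

$$1+g\Sigma+g\mathcal Q_T=(1+g\sqrt\gamma\mathcal A_K)(1+g\gamma\mathcal M_T)(1+g\sqrt\gamma\,\mathcal C_K).$$

The last factor sends $\Psi$ to $\Omega$, and the other two fix $\Omega$. ∎

Given an order of $S$, let $L_{ij}=Q_{ij}$ if $j$ precedes $i$, and $L_{ij}=0$ otherwise. For $\alpha\in(0,2]$, put

$$Y=(I+\alpha L)^{-1},\qquad \mathbf Y=(1+\alpha\mathbf L)^{-1}.$$

The symmetric part of $I+\alpha L$ is $(1-\alpha/2)I+\alpha Q/2$. Hence $\|Y\|\le2/\mu$ for every order when $Q\succeq\mu I/2$. The same argument shows that $\mathbf Y$ exists.

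**Lemma 2.2.** *Under Assumption 1, let $X$ be a polynomial in $Q,Y,Y^T$, and let $\mathbf X$ be the same polynomial in $\mathbf Q,\mathbf Y,\mathbf Y^*$.*

1. *For an order independent of $A_S$, we have $d^{-1}\operatorname{tr}X\to\tau(\mathbf X)$.*
2. *Suppose that the projection of $\mathbf X\Omega$ onto $\mathcal K_0$ is $\psi(\mathbf Q)\Omega$, with $\psi$ continuous. For a uniformly random order, $\mathbb EX=\psi(Q)+o(1)$.*

The proof is given in the Appendix.

## 3. Block Proximal Iteratively Reweighted Algorithm with Multi-step Extrapolation

A *rule* consists of a stepsize $\alpha\in(0,2]$ and real coefficients $\beta_1,\beta_2,\dots$ such that $\sum_j\beta_jz^{-j}$ is rational with no pole in $|z|\ge1$. Rationality means that finitely many numbers are stored per coordinate. A rule may depend on $\gamma$ but not on $n$. It is *one-step* if $\beta_j=0$ for $j\ge2$. The algorithm below is then BPIREe [1] with constant parameters.

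**Algorithm 1.** Given $x^0$, repeat for $k=0,1,\dots$:

1. Choose an order of the coordinates. In the *cyclic* case it is fixed and independent of the data. In the *reshuffled* case it is a fresh uniform permutation.
2. For each $i$ in that order, set $\hat x_i^k=x_i^k+\sum_{j=1}^k\beta_j(x_i^{k-j+1}-x_i^{k-j})$ and
$$x_i^{k+1}=\arg\min_t\Big\{\partial_if(x^{k,i})\,t+\frac{(t-\hat x_i^k)^2}{2\alpha}+\lambda h'(|x_i^k|)\,|t|\Big\}.$$
Here $x^{k,i}$ has $i$th entry $\hat x_i^k$, and its other entries are the most recent iterates.

Suppose that the iterate is near $x^*$ and the extrapolation is small. By Assumption 1, a sweep then sets the coordinates outside $S$ to zero and preserves the signs on $S$. It is therefore a $C^1$ map there.

Write $x^k$ for the error on $S$, and put $\Delta^k=x^{k+1}-x^k$ and $m_j=(1-\alpha)\beta_j$. Since $Q_{ii}=1$, the linearization is

$$\Delta^k=Y_ku^k,\qquad u^k=\sum_{j=1}^km_j\Delta^{k-j}-\alpha(Q-N)x^k,\tag{3.1}$$

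where $Y_k$ is the matrix $Y$ of sweep $k$. Write its solution as $x^k=X_kx^0$, and set

$$m(z)=\sum_{j\ge1}m_jz^{-j}.\tag{3.2}$$

At a flat critical point, define

$$\mathcal E_k=\lim_{n\to\infty}d^{-1}\,\mathbb E\|X_k\|_F^2,\qquad \varrho=\limsup_{k\to\infty}\mathcal E_k^{1/(2k)}.\tag{3.3}$$

Thus $\mathcal E_k$ is the relative mean-square error from an isotropic initial error. The limit exists by Lemma 2.2 in the cyclic case and by Lemma 4.1 in the reshuffled case.

We first compute the mean and covariance of a shuffled sweep. Define

$$e_y(t)=1+\sum_{l\ge1}(-\alpha\sqrt\gamma)^lP_l(y)\int_0^t\frac{s^{l-1}e^{-\alpha\gamma s}}{(l-1)!}\,ds,\qquad \phi(y)=\int_0^1e_y(t)\,dt,$$

$$V(y,y')=\sum_{j\ge0}(\alpha^2\gamma)^j\,\Big\|\Pi\big[e_y(1-t_0)\,e_{y'}(t_j)\,e^{-\alpha\gamma(t_0-t_j)}1_{t_0>\dots>t_j}\big]\Big\|^2,$$

and $(V\psi)(y)=\int V(y,y')\psi(y')\,d\sigma(y')$.

**Lemma 3.1.** *Under Assumption 1, take a uniformly random order and put $\bar Y=\mathbb EY$ and $\tilde Y=Y-\bar Y$.*

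1. *We have $\bar Y=\phi(Q)+o(1)$. For continuous $\psi$, both $\mathbb E\,\tilde Y\psi(Q)\tilde Y^T$ and $\mathbb E\,\tilde Y^T\psi(Q)\tilde Y$ equal $(V\psi)(Q)+o(1)$.*
2. *Uniformly in $\alpha$, $\gamma$ and complex $|y|,|y'|\le5$,*
$$\phi(y)=1-\tfrac\alpha2(y-1)+O(\alpha^2),\qquad V(y,y')\le C\alpha^2.$$
*Moreover, $\phi_0:=\phi(0)=1+\alpha\int_0^1(1-s)e^{\alpha(1-\gamma)s}\,ds$.*
3. *There is an absolute $y_0\in(0,1/10)$ such that $|\phi(y)|\ge1/2$ for $|y|\le10y_0$, and $V\ge c\alpha^2$ on $[0,y_0]^2$.*

*Proof.* (1) Apply Lemma 2.1 with $g=\alpha$, $T=1_{t>s}$, $K=1_{t>s}e^{-\alpha\gamma(t-s)}$ and $\Sigma=0$. It shows that the level $j$ part of $\mathbf Y\Omega$ is

$$(-\alpha\sqrt\gamma)^je^{-\alpha\gamma(t_0-t_j)}1_{t_0>\dots>t_j}.$$

Integrating over all variables shows that the projection onto $\mathcal K_0$ is $\phi(\mathbf Q)\Omega$.

To find the image of the remainder under (2.3), integrate out the first $i$ and the last $l$ variables, apply $\Pi$, multiply by $P_i(y)P_l(y')$, and sum. The sums over $i$ and $l$ produce the factors $e_y(1-t_0)$ and $e_{y'}(t_j)$. So the image has squared norm $V(y,y')$ at $(y,y')$. With $\tilde{\mathbf Y}=\mathbf Y-\phi(\mathbf Q)$, it follows that

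$$\tau\big(\psi_1(\mathbf Q)\tilde{\mathbf Y}\psi(\mathbf Q)\tilde{\mathbf Y}^*\big)=\int\psi_1\,V\psi\,d\sigma$$

for all continuous $\psi_1$. Lemma 2.2 and polynomial approximation give the mean and the first covariance. Reversing the order transposes $Y$, which gives the second.

(2) By (2.1), $|P_l(y)|\le C^l$ for $|y|\le5$, and $P_l(0)=(-\sqrt\gamma)^{-l}$. Hence

$$e_y(t)=1-\alpha(y-1)t+O(\alpha^2),\qquad e_0(t)=1+\alpha\int_0^te^{\alpha(1-\gamma)s}\,ds\ge1.$$

The term $j=0$ of $V$ is $O(\alpha^2)$ because $\Pi$ kills constants. The other terms are at most $C\alpha^{2j}/(j+1)!$.

(3) Choose $y_0$ so that $\operatorname{Re}e_y\ge1/2$ for $|y|\le10y_0$. For $y,y'\in[0,y_0]$, the bracket in the term $j=1$ vanishes for $t_0<t_1$ and is positive for $t_0>t_1$. A function $f_1(t_0)+f_2(t_1)$ that vanishes almost everywhere on $\{t_0<t_1\}$ is zero. So $\Pi$ does not kill the bracket. By compactness, the norm of its projection is bounded below for $(\alpha,\gamma,y,y')\in[0,2]\times[\frac12,1]\times[0,y_0]^2$. ∎

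We now define the accelerating rules. Fix an integer $1\le p\le\frac12\log_2(1/\mu)$ and a small absolute constant $a>0$. Determine $\alpha,\eta>0$ by

$$\alpha=a\,(\eta^{1/p}/p)^{1/3},\qquad \alpha\mu=800\,p\,\eta^2.\tag{3.4}$$

Put $\rho=1-\eta$, $\rho_1=1-6\eta$, $\omega_j=\eta^{j/p}$ and $c_j=\omega_j/\sum_{i=0}^{p-1}\omega_i$. Since $\eta\le\sqrt\mu\le2^{-p}$, we have $\omega_j/2\le c_j\le\omega_j$. The rule stores $p$ moving averages, started at zero:

$$\hat x^k=x^k+\frac1{(1-\alpha)\phi_0}\sum_{j=0}^{p-1}c_jv_j^k,\qquad v_j^{k+1}=\rho_1\big[(1-\omega_j)v_j^k+\omega_j(x^{k+1}-x^k)\big].\tag{3.5}$$

For $p=1$ this is the one-step rule $\beta_1=\rho_1/((1-\alpha)\phi_0)$.

For any rule, the mean dynamics at an eigenvalue $y$ of $Q$ are governed by

$$D_y(z)=\frac1{\phi(y)}-m(z)+\frac{\alpha y}{z-1}.\tag{3.6}$$

**Lemma 3.2.** *Let $a$ be sufficiently small and use the rule (3.4)–(3.5). For $y\in[\mu/2,4]$, the function $D_y$ has no zero in $|z|\ge\rho$. Moreover, with constants independent of $a$,*

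$$\sup_{|z|\ge\rho}\frac{\alpha}{|(z-1)D_y(z)|}\le\frac{C\sqrt p}{\mu},\qquad \alpha^2\int\oint_\rho|D_y|^{-2}\,d\sigma(y)\le Ca^{3/2}.\tag{3.7}$$

*Proof.* Write $1/\phi(y)=1/\phi_0+\alpha y\theta$. Lemma 3.1(2) and Cauchy's estimate give $\theta=\frac12+O(\alpha)$. For small $a$ we may therefore assume that $\theta\in[0.4,0.6]$, $\phi_0\in[1,\frac32]$, $\rho_1\ge\frac34$ and $\alpha y\le\frac14$.

*Step 1: a decomposition.* Let $|z|\ge\rho$, $\delta=z-1$ and $w=z/\rho_1$. Then $D_y=Z+\alpha y(1+\theta\delta)/\delta$, where

$$Z=\frac1{\phi_0}\sum_{j<p}c_j\frac{w-1}{w-1+\omega_j}=G+M(\delta+6\eta),$$

$$G=\frac1{\phi_0}\sum_{j<p}\frac{c_j|w-1|^2}{|w-1+\omega_j|^2},\qquad M=\frac1{\phi_0\rho_1}\sum_{j<p}\frac{c_j\omega_j}{|w-1+\omega_j|^2}.$$

We have $|z-\rho_1|^2=\rho_1|\delta|^2+6\eta(|z|^2-\rho_1)\ge\rho_1|\delta|^2$. Together with $\omega_j\le1$, this gives $G\ge M|\delta|^2$.

Put $R=\alpha y/|\delta|^2$. Using $2\operatorname{Re}\delta=|z|^2-1-|\delta|^2$, we obtain $D_y=\Xi+\Upsilon$, where

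$$\Upsilon=(R-M)\,\bar\delta\,(1+\theta\delta),\qquad \Xi=G+M\big(6\eta+|z|^2-1-(1-\theta)|\delta|^2\big)\ge0.4\,G+4M\eta.$$

If $|\delta|\le4\eta$, then $|Z|\le20p\eta$, because $|w-1+\omega_j|\ge\omega_j$. By (3.4),

$$|D_y|\ge0.4\,\alpha y/|\delta|-20p\eta\ge0.2\,R|\delta|\qquad(|\delta|\le4\eta).\tag{3.8}$$

*Step 2: no zeros.* We have $\operatorname{Im}D_y=(M-R)\operatorname{Im}z$, and $D_y=\Xi>0$ if $R=M$. So any zero is real. For $z>1$ all terms of $D_y$ are positive. For $\rho\le z<1$ we use (3.8). For $z\le-\rho$ we have $D_y\ge1/\phi_0-\alpha y>0$. Finally, $D_y(\infty)=1/\phi(y)\neq0$.

*Step 3: a lower bound on the circle.* We claim that

$$|D_y|\ge c\,\big(G+M\eta+|R-M||\delta|\big)\qquad(|z|=\rho).\tag{3.9}$$

On this circle, the term $j=0$ gives $M\ge1/4$. There are three cases.

- If $R\le2M$, then $|\operatorname{Re}\Upsilon|\le M(\eta+0.1|\delta|^2)\le\Xi/4$. So $|D_y|\ge3\Xi/4$.
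- If $R>2M$ and $|\delta|\le4\eta$, then (3.8) gives $|D_y|\ge c|\Upsilon|$.
- If $R>2M$ and $|\delta|>4\eta$, then $|\delta|\le1$. From $|\operatorname{Re}\delta|\le\eta+|\delta|^2/2$ we get $|\operatorname{Im}z|\ge|\delta|/4$. So $|\operatorname{Im}D_y|\ge c|\Upsilon|$.

In each case the triangle inequality gives $|D_y|\ge c(\Xi+|\Upsilon|)$. If $|\delta|\le1$, then $|\Upsilon|\ge0.4|R-M||\delta|$. If $|\delta|>1$, then $R\le M$, so $|R-M||\delta|\le G$. This proves (3.9).

*Step 4: the two bounds.* By (3.9),

$$|\delta D_y|\ge c\big(M\eta|\delta|+\big|\alpha y-M|\delta|^2\big|\big)\ge c\min\{\alpha y,\ \eta\sqrt{\alpha y}\}\ge c\,\alpha\mu/\sqrt p.$$

The maximum principle now gives the first bound in (3.7).

For $s_1,s_2>0$,

$$\int_0^\infty\frac{s^{-1/2}\,ds}{(s-s_1)^2+s_2^2}=\frac\pi{s_2}\operatorname{Im}(-s_1-is_2)^{-1/2}\le\frac{\pi}{s_2\sqrt{s_1}}.$$

Since $G$ and $M$ do not depend on $y$, the substitution $s=\alpha y$ and (3.9) give

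$$\int|D_y(z)|^{-2}\,d\sigma(y)\le\frac{C}{\sqrt{\alpha M}\,(G+M\eta)}.$$

Write $z=\rho e^{it}$ with $|t|\le\pi$. Then $|w-1|$ is comparable to $|t|+\eta$. Split the range of $|t|$ into the intervals $[\omega_{j+1},\omega_j]$, $0\le j<p$, extending the first up to $\pi$ and the last down to $0$.

On the $j$th interval, the terms with index at most $j$ give $M\ge c(j+1)$. The terms $j$ and $j+1$ of $G$ give

$$G+M\eta\ge c\,(t^2/\omega_j+\omega_{j+1}).$$

When $j=p-1$, the second summand comes instead from $M\eta\ge\omega_p/4$. Integrating in $t$,

$$\alpha^2\int\oint_\rho|D_y|^{-2}d\sigma\le C\alpha^{3/2}\sum_{j<p}\Big(\frac{\omega_j}{(j+1)\,\omega_{j+1}}\Big)^{1/2}\le C\alpha^{3/2}\sqrt p\,\eta^{-1/(2p)}=Ca^{3/2}.\qquad∎$$

**Theorem 3.3.** *There are absolute constants $a,c>0$ with the following property. Suppose that Assumption 1 holds, $1\le p\le\frac12\log_2(1/\mu)$, and $\|N\|\le c\mu/\sqrt p$. The matrix $N$ may depend on the data. Run Algorithm 1 with reshuffling and the rule (3.4)–(3.5). Then*

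$$\eta\ge c\,p^{-2/3}\,\kappa^{-3p/(6p-1)},$$

*and the following statements hold with probability tending to one over the data.*

1. *$\mathbb E\|X_kx\|^2\le C_{\gamma,p}(1-\eta)^{2k}\|x\|^2$ for all $k$ and $x$. In particular, $\varrho\le1-\eta$ if $x^*$ is flat.*
2. *For each $\varepsilon>0$ there is an instance-dependent neighbourhood of $x^*$ such that, from each starting point in it, the nonlinear iterates satisfy $\|x^k-x^*\|=O((1-\eta/2)^k)$ with probability at least $1-\varepsilon$.*

*For $p=1$ we get $\eta\ge c\kappa^{-3/5}$. For $p=\lfloor\frac12\log_2(1/\mu)\rfloor$ we get $\eta\ge c\kappa^{-1/2}\log^{-2/3}\kappa$.*

*Proof.* Solving (3.4) gives $\eta=(a\mu/(800p^{4/3}))^{3p/(6p-1)}$, and the bounds on $\eta$ follow.

(1) Write $\Delta^k=\bar Yu^k+\nu^k$. The vectors $\nu^k=(Y_k-\bar Y)u^k$ are martingale differences. For small $a$ we have $\frac12\le\phi\le2$ on $[0,4]$. We may assume that the spectrum of $Q$ lies in $[\mu/2,4]$.

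The state $(x^k,v^k_0,\dots,v^k_{p-1})$ obeys a time-invariant linear system driven by $\nu^k$. Its transfer function from $\nu$ to $\Delta$ is $\mathbf D(z)^{-1}\bar Y^{-1}=I+\sum_{l\ge1}T_lz^{-l}$, where

$$\mathbf D(z)=\bar Y^{-1}-m(z)I+\frac{\alpha(Q-N)}{z-1}=D_Q(z)-\frac{\alpha N}{z-1}+o(1).$$

Here $D_Q$ is (3.6) evaluated at $y=Q$. For $c$ small, the first bound in (3.7) gives $\|D_Q^{-1}\mathbf D-I\|\le\frac12$ on $|z|\ge\rho$. So $\mathbf D$ is invertible there, and $\|\mathbf D^{-1}\xi\|\le2\|D_Q^{-1}\xi\|$. Since also $Q-N\succ0$, the noise-free system has all its eigenvalues in $|z|<\rho$.

Put $\psi(y)=\oint_\rho|D_y|^{-2}$. By Parseval's identity,

$$\sum_{l\ge1}\rho^{-2l}\|T_l\xi\|^2\le16\langle\psi(Q)\xi,\xi\rangle+o(1)\|\xi\|^2.$$

By Lemma 3.1 and the second bound in (3.7),

$$\mathbb E\langle\psi(Q)\nu^j,\nu^j\rangle\le(Ca^{3/2}+o(1))\,\mathbb E\|u^j\|^2.$$

Let $\bar\Delta^k$ be the noise-free increments. Then $\bar Yu^k=\bar\Delta^k+\sum_{j<k}T_{k-j}\nu^j$, and these summands are orthogonal in mean square. Hence $U_K=\sum_{k\le K}\rho^{-2k}\mathbb E\|u^k\|^2$ satisfies

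$$U_K\le C\sum_k\rho^{-2k}\|\bar\Delta^k\|^2+(Ca^{3/2}+o(1))\,U_K.$$

Fix $a$ so that the last coefficient is below $\frac12$. Then $U_\infty$, and with it $\sum_k\rho^{-2k}\mathbb E\|\nu^k\|^2$, is at most a constant times the squared norm of the initial state. Stability of the noise-free system gives the same bound for the state itself. All transfer functions involved are bounded on $|z|=\rho$ uniformly in $n$, so the constant depends only on $\gamma$ and $p$. This proves (1), in fact for every initial state.

(2) Let $\xi^k$ be the deviation of the full state from $(x^*,0)$. In the linearization, the coordinates outside $S$ vanish after one sweep. Their averages then decay faster than $\rho^k$ and affect nothing else. So the bound just proved holds for the full linearization.

Put $\rho'=1-\eta/2$. Choose $k_0$ so that $k_0$ linearized sweeps contract the mean square by the factor $\frac12\rho'^{2k_0}$. There are finitely many sequences of $k_0$ orders, and each gives a $C^1$ map. So in a small ball, the nonlinear sweeps contract the mean square by the factor $\rho'^{2k_0}$.

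Thus $\rho'^{-2jk_0}\|\xi^{jk_0}\|^2$, stopped on leaving the ball, is a nonnegative supermartingale. With probability at least $1-\varepsilon$ it never exceeds $\|\xi^0\|^2/\varepsilon$. For small $\|\xi^0\|$, this prevents the exit and proves (2). ∎

**Remark 1.** For plain least squares, the recursion (3.1) is exact, so part (1) is a global statement. For nonconvex penalties we make no global claim. The rule (3.5) does not enforce the monotonicity assumed in [1].

## 4. Lower Bounds for the Reshuffled Order

In this section Assumption 1 holds, $x^*$ is flat, the order is reshuffled, and the rule is arbitrary. For each $y$, consider the scalar system

$$u_k=\sum_{j=1}^km_j\Delta_{k-j}-\alpha yx_k,\qquad \Delta_k=\phi(y)u_k+\nu_k,\qquad x_{k+1}=x_k+\Delta_k.$$

Let $\bar x_k,\bar u_k$ be its solution for $x_0=1$ and $\nu=0$. Let $x'_k,u'_k$ be its solution for $x_0=0$ and $\nu=(1,0,0,\dots)$. Put $\chi_y(z)=(z-1)D_y(z)/\alpha$. When $\phi(y)\ne0$, taking generating functions gives

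$$\sum_k\bar x_kz^{-k}=\frac z{z-1}\Big(1-\frac y{\chi_y(z)}\Big),\qquad 1+\phi(y)\sum_{k\ge1}u'_kz^{-k}=\frac1{\phi(y)D_y(z)}.\tag{4.1}$$

**Lemma 4.1** (Exact dynamics). *Define functions of $y$ recursively by*

$$\mathsf u_k=\bar u_k^2+\sum_{j<k}(u'_{k-j})^2\,V\mathsf u_j.\tag{4.2}$$

*Then*

$$\mathcal E_k=\int\Big(\bar x_k^2+\sum_{j<k}(x'_{k-j})^2\,V\mathsf u_j\Big)d\sigma,\qquad \int\phi^2\mathsf u_k\,d\sigma\le2\mathcal E_k+2\mathcal E_{k+1}.$$

*Proof.* Give $x^0$ identity covariance, and include it in the expectation. As in the proof of Theorem 3.3, $u^k$ and $x^k$ are linear combinations of the uncorrelated vectors $x^0,\nu^0,\dots,\nu^{k-1}$. The coefficients are polynomials in $\bar Y$ and $Q-N$. Up to $o(1)$, they are the scalar responses evaluated at $Q$.

If $u^j$ has covariance $\mathsf u_j(Q)+o(1)$, then by Lemma 3.1 $\nu^j$ has covariance $(V\mathsf u_j)(Q)+o(1)$. Induction and normalized traces give the formula for $\mathcal E_k$. The inequality follows from $\mathbb E\|\bar Yu^k\|^2\le\mathbb E\|\Delta^k\|^2$. ∎

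**Lemma 4.2.** *Suppose that $\mu<y_0$ and $\varrho<\rho<1$. Then $\chi_y(z)\ne0$ for $y\in[\mu,y_0]$ and $|z|>\varrho$, and*

$$\int_\mu^{y_0}\oint_\rho\frac{|z-1|^2}{|\chi_y(z)|^2}\,d\sigma(y)=\alpha^2\int_\mu^{y_0}\oint_\rho|D_y|^{-2}\,d\sigma(y)\le C.\tag{4.3}$$

*Proof.* Since $\int\bar x_k^2\,d\sigma\le\mathcal E_k$, the first series in (4.1) converges in $|z|>\varrho$ for almost every $y$. Also $\chi_y(1)=y$. So $\chi_y$ has no zero in this region for almost every $y\in[\mu,y_0]$. Hurwitz's theorem extends this to every such $y$.

By Lemma 4.1, $U=\sum_k\rho^{-2k}\int_\mu^{y_0}\mathsf u_k\,d\sigma$ is finite. It is positive because $\bar u_0=-\alpha y$. By (4.2) and Lemma 3.1(3),

$$U\ge c\,\alpha^2\,U\int_\mu^{y_0}\sum_{k\ge1}\rho^{-2k}(u'_k)^2\,d\sigma.$$

Cancel $U$ and apply Parseval's identity to the second formula in (4.1). ∎

**Theorem 4.3.** *There are absolute constants $\gamma_0<1$ and $C$ with the following property. Suppose that Assumption 1 holds with $\gamma\ge\gamma_0$, that $x^*$ is flat, and that the order is reshuffled. Then:*

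1. *every rule satisfies $1-\varrho\le C\kappa^{-1/2}\log^{-2/3}\kappa$;*
2. *every one-step rule satisfies $1-\varrho\le C\kappa^{-3/5}$;*
3. *every one-step rule with $\alpha\le1$ and $0\le\beta_1\le1$ satisfies $1-\varrho\le C/\kappa$.*

*Proof.* We may assume that $\varrho<1$.

(1) Put $r=\min\{\sqrt\mu,\frac12\log(1/\varrho)\}$, $\rho=e^{-r}$ and $B=\sqrt\mu/r$. We will encode Lemma 4.2 in a holomorphic function with positive real part.

*Step 1: a Cauchy transform.* On $[\mu,y_0]$, define

$$d\varpi=\frac{\sqrt{(y-\mu)(y_0-y)}}{\pi y}\,dy\le C\,d\sigma.$$

Let $\ell_\pm=(\sqrt{y_0}\pm\sqrt\mu)^2/2$. The mass of $\varpi$ is $\ell_-\le y_0/2$. For $\Lambda\notin[\mu,y_0]$, the Marchenko–Pastur formula reads

$$v:=1+\int\frac{d\varpi(y)}{y-\Lambda}=\frac{\sqrt{\mu y_0}-\sqrt{(\mu-\Lambda)(y_0-\Lambda)}}{\Lambda},\qquad \Lambda=\frac{\ell_+}{v+1}-\frac{\ell_-}{v-1}.$$

Put $J=\int|y-\Lambda|^{-2}d\varpi$, so that $\operatorname{Im}v=J\operatorname{Im}\Lambda$. For nonreal $\Lambda$, taking imaginary parts in the last formula gives

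$$\frac1J=\frac{\ell_-}{|v-1|^2}-\frac{\ell_+}{|v+1|^2}\le\frac{4\ell_-\operatorname{Re}v}{|v^2-1|^2}.$$

By continuity, for every $\Lambda\notin[\mu,y_0]$,

$$\operatorname{Re}v\ge0,\qquad |v^2-1|^2\le CJ\operatorname{Re}v.\tag{4.4}$$

At $\Lambda=0$ we have $v\ge\frac12\sqrt{y_0/\mu}$.

*Step 2: the holomorphic function.* We have

$$\chi_y(z)=\chi_0(z)+y+(z-1)\vartheta(y),\qquad \vartheta=\frac{1/\phi-1/\phi_0}{\alpha}.$$

By Lemma 3.1, $\vartheta$ is holomorphic and bounded by $C$ on $|y|\le10y_0$. Fix a small absolute $s_0$, and take $\gamma_0$ so that $\sqrt\mu$ is much smaller than $s_0$. On the half-disc $\{|s|\le s_0,\ \operatorname{Re}s\ge0\}$, put $z=\rho e^s$ and

$$H(s)=3+\int\frac{\partial_y\chi_y(z)}{\chi_y(z)}\,d\varpi(y).$$

By Lemma 4.2, $H$ is holomorphic, including at the poles of $\chi_0$. It is real for real $s$. We distinguish two cases.

- If $|\chi_0(z)|\ge3y_0$, then $|\chi_y|\ge y_0$ and $|\partial_y\chi_y|\le2$ on $[\mu,y_0]$. So $|H-3|\le1$.
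- Otherwise, Rouché's theorem gives a unique zero $\Lambda$ of $y\mapsto\chi_y(z)$ in $|y|<4y_0$, and $\Lambda\notin[\mu,y_0]$ by Lemma 4.2. The quotient $\chi_y/(y-\Lambda)$ is $1+O(s_0)$, and its $y$-derivative is $O(s_0)$. So $|H-v-2|\le1$ and $J\le C\int_\mu^{y_0}|\chi_y|^{-2}d\sigma$.

In both cases, using (4.4),

$$\operatorname{Re}H\ge1,\qquad \frac{|H|^4}{\operatorname{Re}H}\le C\Big(1+\int_\mu^{y_0}|\chi_y(z)|^{-2}d\sigma\Big).$$

Let $W=1/H$, so that $\operatorname{Re}W>0$. At $s=r$ we have $z=1$ and $\Lambda=0$. Also $|\rho e^{it}-1|\ge c|t|$. Hence (4.3) gives

$$W(r)\le C\sqrt\mu,\qquad \int_r^{s_0/2}\frac{t^2\,dt}{|W(it)|^2\operatorname{Re}W(it)}\le C.\tag{4.5}$$

*Step 3: harmonic estimates.* Let $u$ be positive and harmonic in the half-disc and continuous on its closure. For $r\le s\le s_0/2$,

$$\frac1{2\pi}\int_0^{s_0/2}\frac{s\,u(it)}{s^2+t^2}\,dt\le u(s)\le\frac{2s}r\,u(r).\tag{4.6}$$

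The first inequality holds because the Poisson kernel on the diameter is $\frac1\pi\big(\frac s{s^2+t^2}-\frac{s_*}{s_*^2+t^2}\big)$, with $s_*=s_0^2/s$. The second is Harnack's inequality, after mapping onto the right half-plane by $s/(s_0^2-s^2)$.

Taking $u=\operatorname{Re}W$ gives

$$\int_r^{s_0/2}\frac{\operatorname{Re}W(it)}{t^2}\,dt\le CB,\qquad W(s)\le CBs.\tag{4.7}$$

Taking $u=\operatorname{Re}\sqrt W\ge\sqrt{|W|/2}$ gives

$$\frac1s\int_s^{2s}|W(it)|^{1/2}dt\le C\sqrt{Bs}\qquad(r\le s\le s_0/4).$$

By Jensen's inequality, $\int_s^{2s}|W(it)|^{-1}dt\ge c/B$. The range $[r,s_0/2]$ contains at least $c\log\kappa$ disjoint intervals $[s,2s)$. The Cauchy–Schwarz inequality with (4.5) and (4.7) now gives

$$\Big(\frac{c\log\kappa}B\Big)^2\le\Big(\int_r^{s_0/2}\frac{dt}{|W(it)|}\Big)^2\le CB.$$

Thus $B\ge c\log^{2/3}\kappa$. This exceeds $1$ when $\gamma_0$ is close to one. Then $r=\frac12\log(1/\varrho)$, and (1) follows.

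(2) Put $\eta=1-\varrho$. For a one-step rule,

$$z(z-1)\phi(y)D_y(z)=(z-z_1)(z-z_2),$$

where $z_1z_2=m_1\phi(y)$ and $(1-z_1)(1-z_2)=\alpha y\phi(y)$. By Lemma 4.2, $|z_1|,|z_2|\le\varrho$ for $y\in[\mu,y_0]$. At $y=\mu$ this gives $|m_1|\le2$ and

$$\eta^2\le C\alpha\mu,\qquad 1-m_1\phi(\mu)\le|1-z_1|+|1-z_2|\le C\alpha\mu/\eta.\tag{4.8}$$

Since $\phi'=O(\alpha)$, we get $1-m_1\phi(y)\le C\alpha(y+\mu/\eta)$. Parseval's identity and a residue calculation give

$$\oint_\rho|\phi D_y|^{-2}\ge\oint_1|\phi D_y|^{-2}=\frac2{(1-z_1z_2)(1+z_1)(1+z_2)}\ge\frac c{\alpha(y+\mu/\eta)}.$$

If $4\mu/\eta>y_0$, then $\eta\le C\mu$ and we are done. Otherwise, restrict (4.3) to $y\in[2\mu/\eta,4\mu/\eta]$. This gives $\alpha\sqrt{\eta/\mu}\le C$. Together with (4.8), it yields $\eta^5\le C\mu^3$.

(3) For $\gamma_0$ close to one, Lemma 3.1(2) gives $\phi(\mu)\le1+2\alpha/3$. Since $0\le m_1\le1-\alpha$, we have $1-m_1\phi(\mu)\ge\alpha/3$. Now (4.8) gives $\eta\le C\mu$. ∎

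## 5. Lower Bound for the Cyclic Order

**Theorem 5.1.** *There are absolute constants $\gamma_0<1$ and $C$ with the following property. Suppose that Assumption 1 holds with $\gamma\ge\gamma_0$, that $x^*$ is flat, and that the order is cyclic. Then every rule satisfies*

$$1-\varrho\le C\kappa^{-3/4}.$$

*Proof.* Assume that $\varrho<1$. Let $\mathbf X_k$ solve (3.1) with $\mathbf Q,\mathbf Y,0$ in place of $Q,Y_k,N$. By Lemma 2.2, $\mathcal E_k=\|\mathbf X_k\Omega\|^2$.

*Step 1: the resolvent.* Let $T(t,s)=z$ for $t>s$ and $T(t,s)=1$ for $t<s$. Put

$$\mathbf B(z)=\frac{(z-1)(1-m(z))}\alpha+1+\mathcal Q_T.$$

Since $\alpha\mathbf B(z)/z\to1+\alpha\mathbf L$ as $z\to\infty$, this operator is invertible for large $|z|$. There, (3.1) gives

$$\sum_k\mathbf X_kz^{-k}=\frac z{z-1}\big(1-\mathbf B(z)^{-1}\mathbf Q\big).$$

Because $\tau$ is a trace, $\|\mathbf X_k\mathbf Q^{-1}\Omega\|\le\mu^{-1}\|\mathbf X_k\Omega\|$. So $\Psi(z)=\mathbf B(z)^{-1}\Omega$ extends holomorphically to $|z|>\varrho$, and $\Psi(1)=\mathbf Q^{-1}\Omega$.

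*Step 2: an explicit formula.* For a scalar $g$, put $\zeta=ze^{\gamma(z-1)g}$, $v=(\zeta-1)/(z-1)$ and

$$K(t,s)=v^{-1}e^{-\gamma(z-1)g(t-s)}\big(\zeta1_{t>s}+1_{t<s}\big).$$

The function $K+\gamma gTK-T$ has zero $t$-derivative off the diagonal and no jump across it. So it does not depend on $t$. Its value at $t=1$ is $z$ times its value at $t=0$, so it vanishes for $z\ne1$. The symmetry $(t,s)\mapsto(1-s,1-t)$ then gives $K+\gamma gKT=T$. Letting $s\downarrow t$ gives $\gamma g(KT)(t,t)=1-1/v$.

The positive function $|z|^{-2t}$ satisfies

$$\int_0^1|K(t,s)|^2\,|z|^{-2t}\,dt=|z|^{-2s}\,|v|^{-2}\int_0^1|\zeta|^{2u}\,du.$$

Iterating this identity shows that $\|(g\sqrt\gamma\,\mathcal C_K)^j\Omega\|^2$ is comparable to $\Lambda^j$, with constants depending only on $|z|$, where

$$\Lambda=\gamma\,|g/v|^2\int_0^1|\zeta|^{2u}\,du.$$

For large $|z|$, the implicit function theorem gives a solution of

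$$\frac1{(z-1)g}=\frac{1-m(z)}\alpha+\frac1{\zeta-1}$$

with $(z-1)g\to\alpha$. For this solution, $\Lambda=O(1/\log|z|)$ and $1+g(1-1/v)+g\mathcal Q_T=g\mathbf B(z)$. Lemma 2.1 therefore gives

$$\Psi(z)=g\sum_{j\ge0}(-g\sqrt\gamma\,\mathcal C_K)^j\Omega.\tag{5.1}$$

In particular $g=\langle\Psi,\Omega\rangle$. So $g$ extends holomorphically to $|z|>\varrho$ and is real on the real axis. Also

$$g(1)=\int y^{-1}d\sigma=\frac1{1-\gamma}.$$

By the identity theorem, (5.1) holds level by level throughout $|z|>\varrho$, away from the discrete zeros of $v$. The levels are orthogonal and $\|\Psi(z)\|<\infty$. Hence $\Lambda<1$ at all those points.

*Step 3: Harnack's inequality.* Fix $0<r<\log(1/\varrho)$. For $\operatorname{Re}s>-r$, put $z=e^s$ and

$$\xi=s+\gamma(z-1)g(z),\qquad \Phi=1-\frac s\xi,\qquad \Gamma(\xi)=\frac{\int_0^1|e^{u\xi}|^2du}{\big|\int_0^1e^{u\xi}du\big|^2}\ge1.$$

Since $\zeta=e^\xi$, the inequality $\Lambda<1$ reads

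$$|\Phi|^2\,\Gamma(\xi)<\gamma\tag{5.2}$$

off a discrete set. So the meromorphic function $\Phi$ is in fact holomorphic, with $|\Phi|\le\sqrt\gamma$. The value of $g(1)$ gives $\Phi(0)=\gamma$.

Put $\varepsilon=1-\gamma$. Harnack's inequality for $1-\operatorname{Re}\Phi$ gives $0<1-\Phi(r)\le2\varepsilon$. Thus $\xi(r)\ge r/(2\varepsilon)$.

For real $\xi$ we have $\Gamma(\xi)=\frac\xi2\coth\frac\xi2$. This function increases for $\xi>0$ and equals $1+\xi^2/12+O(\xi^4)$. By (5.2) and continuity, $\Gamma(\xi(r))\le(1-2\varepsilon)^{-2}$. Hence $\xi(r)\le C\sqrt\varepsilon$, and so

$$r\le C\varepsilon^{3/2}\le C\kappa^{-3/4}.$$

Letting $r\uparrow\log(1/\varrho)$ completes the proof. ∎

## 6. Conclusions

At flat critical points of ill-conditioned Gaussian problems, the update order changes the power of $\kappa$ that time-invariant extrapolation can reach. A cyclic order cannot beat $\kappa^{3/4}$. Under reshuffling, the optimal orders are $\kappa^{3/5}$ with one extrapolation step and $\kappa^{1/2}\log^{2/3}\kappa$ with unrestricted finite memory. The latter is attained with $O(\log\kappa)$ stored numbers per coordinate.

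The results do not cover time-varying extrapolation, larger blocks, or supports selected by the data. Global convergence of the accelerating rules for nonconvex penalties remains open.

## References

[1] J. Zhang and X. Yang, *Global convergence of block proximal iteratively reweighted algorithm with extrapolation*, arXiv:2312.06915 (2023).

[2] C. Lu, Y. Wei, Z. Lin, and S. Yan, *Proximal iteratively reweighted algorithm with multiple splitting for nonconvex sparsity optimization*, Proc. AAAI (2014).

[3] P. Yu and T. K. Pong, *Iteratively reweighted $\ell_1$ algorithms with extrapolation*, Comput. Optim. Appl. 73 (2019).

[4] Y. Xu and W. Yin, *A globally convergent algorithm for nonconvex optimization based on block coordinate update*, J. Sci. Comput. 72 (2017).

[5] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim. 22 (2012).

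[6] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim. 25 (2015).

[7] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. 76 (1954).

[8] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. 185 (2021).

[9] C.-P. Lee and S. J. Wright, *Random permutations fix a worst case for cyclic coordinate descent*, IMA J. Numer. Anal. 39 (2019).

[10] *Tight complexity of randomly permuted coordinate descent*, arXiv:2612.09654 (2026).

[11] C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré, *Stochastic optimization under power-law spectra: tight bounds and shuffling analysis*, arXiv:2609.36271 (2026).

[12] J. Lok, R. Sonthalia, and E. Rebrova, *Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression*, arXiv:2406.03696 (2024).

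[13] J. Lucas, S. Sun, R. Zemel, and R. Grosse, *Aggregated momentum: stability through passive damping*, Proc. ICLR (2019).

[14] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, *SGD in the large: average-case analysis, asymptotics, and stepsize criticality*, Proc. COLT (2021).

[15] F. Lehner, *On the computation of spectra in free probability*, J. Funct. Anal. 183 (2001).

[16] A. Tannenbaum, *Feedback stabilization of linear dynamical plants with uncertainty in the gain factor*, Int. J. Control 32 (1980).

[17] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

[18] Z. Fan, Y. Sun, and Z. Wang, *Principal components in linear mixed models with general bulk*, Ann. Statist. 49 (2021); arXiv:1903.09592.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] K. Dykema and U. Haagerup, *DT-operators and decomposability of Voiculescu's circular operator*, Amer. J. Math. 126 (2004).

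## Appendix: Proof of Lemma 2.2

Encode the order by times $t_i\in[0,1]$. They are equally spaced for a fixed order, and independent and uniform for a random order. A step function $f$ acts as $\mathrm{diag}(f(t_i))$. We use two known facts, conditionally on the times.

**(F1)** For every polynomial in $Q$ and step functions, the normalized trace and the operator norm converge to those of the same polynomial in the reduced free product of Section 2.

For traces, this is Voiculescu's asymptotic freeness theorem; see [17]. For norms, it follows from the strong asymptotic freeness of GOE and deterministic matrices [18, Section 4.2]. Indeed, a Gaussian matrix is a rescaled corner of a GOE matrix, and normalizing its columns changes $Q$ by $o(1)$.

**(F2)** For each index set $J$, we have $\|Q_{JJ}-I\|\le C\sqrt{(|J|+\log n)/n}$ with probability $1-O(n^{-2})$ [19, Section 4.6].

*Step 1: polynomial approximation.* Divide $[0,1]$ into $2^l$ equal cells. Let $L^{(l)}$ keep the entries of $L$ whose two times lie in different cells. It is a polynomial in $Q$ and step functions. Its counterpart $\mathbf L^{(l)}$ satisfies $\|\mathbf L-\mathbf L^{(l)}\|\le3\cdot2^{-l/2}$, directly from the definition of $\mathcal Q_T$.

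Bisect the indices in each cell repeatedly, by rank. The entries of $L-L^{(l)}$ that are separated at a given stage form a block diagonal matrix. Its blocks are corners of the matrices $Q_{JJ}-I$, where $J$ runs over the sets being bisected. There are $O(\log n)$ stages and $O(n)$ sets. By (F2), with probability tending to one,

$$\|L-L^{(l)}\|\le C2^{-l/2}+Cn^{-1/2}\log^{3/2}n.$$

So $L$ is bounded with high probability. The symmetric parts of $I+\alpha L$ and $1+\alpha\mathbf L$ are bounded below. Hence, for a small fixed $\epsilon>0$, the series $\epsilon\sum_j(I-\epsilon(I+\alpha L))^j$ converges geometrically to $Y$, and likewise for $\mathbf Y$.

It follows that $X$ and $\mathbf X$ can be approximated arbitrarily well in norm by one and the same polynomial in $Q$ and step functions. Part (1) now follows from (F1).

*Step 2: reduction of part (2).* The matrices $Y$ are bounded uniformly over all orders, so the approximation passes through $\mathbb E$. The conditional expectation onto the functions of $\mathbf Q$ is a norm contraction. It therefore suffices to treat polynomials in $Q$ and step functions.

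By centering, such a polynomial equals a polynomial $\psi(Q)$ plus a linear combination of terms $P_i(Q)wP_j(Q)$ with $w$ reduced. By (2.2), $\psi$ is its conditional expectation. It remains to prove that $\|\mathbb Ew\|\to0$ for

$$w=F_1M_1F_2\cdots M_{l-1}F_l,$$

where $F_a=\mathrm{diag}(f_a(t_i))$ with $\int f_a=0$, and $M_a=P_{j_a}(Q)$ with $j_a\ge1$. The case $l=1$ is immediate, so let $l\ge2$.

*Step 3: diagonal entries.* We claim that the diagonal entries of each subword $M_aF_{a+1}\cdots F_bM_b$ tend to zero uniformly.

Fix the times. Each entry is an $O(1)$-Lipschitz function of the underlying Gaussian matrix, whose entries have variance $1/n$. This holds on the set where that matrix has norm at most $3$ and column norms at least $1/2$. The complement of this set has exponentially small probability. By Gaussian concentration [19, Section 5.2], all diagonal entries are simultaneously within $o(1)$ of their medians.

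Take a partition of $[0,1]$ on whose cells all the $f_a$ are constant. By exchangeability of the columns, the median of the $i$th entry depends only on the cell containing $t_i$. The average of the entries over each cell tends to zero, by (F1) and freeness. This proves the claim.

*Step 4: removing one index.* Let $F_a^i$ be $F_a$ with its $i$th entry set to zero. For any vector $x$ independent of the times, telescoping gives

$$(M_1F_2\cdots F_lx)_i=(M_1F_2^i\cdots F_l^ix)_i+\sum_{a=2}^l\big(M_1F_2^i\cdots F^i_{a-1}M_{a-1}\big)_{ii}\,(F_aM_a\cdots F_lx)_i.$$

The first term on the right does not depend on $t_i$. After multiplication by $f_1(t_i)$, it therefore has mean zero.

Each coefficient $(M_1F_2^i\cdots M_{a-1})_{ii}$ is a finite sum of products of bounded factors. Every product contains a diagonal entry from Step 3. So the maximum $\epsilon_n$ of the absolute values of these coefficients tends to zero in probability, and it is bounded when $\|Q\|\le4$.

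The vectors $F_aM_a\cdots F_lx$ have norm $O(\|x\|)$. Hence $\|\mathbb Ew\|=O(\mathbb E\epsilon_n)\to0$. ∎
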